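\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Online Similarity Prediction without a Margin:\\
Almost Linear Mistake Bounds for Low-Rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online similarity prediction when each of $n$ vertices has a hidden position in a low-dimensional space, so that the labels are the signs of an unknown matrix of rank $r$. The Halving algorithm makes $\cO(nr\log n)$ mistakes, in exponential time. Matrix Winnow runs in polynomial time, but its bound depends on a margin, which can be polynomially small already at rank three. We show that a large margin is not needed. For all constants $r$ and $\eps>0$, and positions with poly-logarithmically many bits, we give a deterministic algorithm that makes $\cO(n^{1+\eps})$ mistakes on every adversarial sequence of pairs, in quasi-polynomial time per round. Each corrupted label adds $\cO(n^{\eps})$ mistakes. The same bounds hold for predicting the entries of any bounded rank-$r$ matrix to inverse quasi-polynomial accuracy, with no incoherence or sampling assumption. The proof shows that every long sequence has a part, recognizable online, on which a constant average margin can be created from poly-logarithmically many bits of advice.
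\end{abstract}

\section{Introduction}

Many models of a network give each vertex a hidden attribute, and let the attributes of two vertices decide whether they are similar. Gentile, Herbster and Pasteris~\cite{GHP13} studied the online version of this problem when the attribute is a class. An adversary presents pairs of vertices, and the learner predicts whether the two classes agree. Their general reduction to classification takes exponential time, but they showed that Matrix Winnow is nearly optimal in polynomial time. It succeeds because the relation ``same class'' has a linear representation with a constant margin.

In metric learning, collaborative filtering and latent space models of social networks~\cite{HRH02}, the attribute is a \emph{position}. Two vertices are similar if they are close, or if their inner product is large. The labels are then the signs of an $n\times n$ matrix of small rank $r$. There are only $2^{\cO(nr\log n)}$ such sign patterns~\cite{SAJ04}, so the Halving algorithm makes $\cO(nr\log n)$ mistakes, again in exponential time. Here, however, Matrix Winnow is no substitute. Its mistake bound is $\cO(n\gamma^{-2}\log n)$, where $\gamma$ is the best margin with which the sign pattern can be represented in any dimension~\cite{HPP16,HPT20}. Hatami, Hosseini and Lovett~\cite{HHL22} found sign patterns of rank three, given by integer vectors with $\cO(\log n)$ bits, for which $\gamma=n^{-\Omega(1)}$. The adversary is free to ask only about pairs very near the decision boundary.

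This leaves a basic question. Does low rank alone permit an almost linear number of mistakes without an exponential search?

\medskip\noindent{\bf Our results.}
We show that it does, when the hidden vectors have moderate bit length. Fix $r$ and $\eps>0$, and suppose that the vectors have poly-logarithmically many bits. Our algorithm makes
\[
\cO\bigl(n^{1+\eps}+n^{\eps}\nu\bigr)
\]
mistakes on any sequence with $\nu$ corrupted labels, and takes time $2^{(\log n)^{\cO(1)}}$ per round (Theorem~\ref{t:main}). It is deterministic, so the adversary may be adaptive. Since $\Omega(n)$ mistakes are unavoidable, the exponent of $n$ is optimal up to $\eps$. To our knowledge, no algorithm running in time $2^{n^{o(1)}}$ was known to achieve such a bound for every $\eps$. This is so even for $r=3$, vectors with $\cO(\log n)$ bits, and pairs drawn independently from an arbitrary distribution.

The theorem covers every similarity relation given by a polynomial inequality of fixed degree between hidden points of fixed dimension (Corollary~\ref{c:geom}). Neither the points nor the polynomial need be known. It also gives online completion of any bounded low-rank real matrix to high accuracy, from noisy entries in adversarial order (Corollary~\ref{c:real}).

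Our algorithm is Matrix Winnow run on new instance matrices. Each vertex carries its own coordinate system, which is rescaled from time to time. A determinant potential shows that suitable rescalings produce a large margin on average. These rescalings depend on the hidden vectors, but only through averages over neighbors. On a well-connected graph all such averages are determined, approximately, by a few numbers. We show that the graph of mistakes always has a well-connected part that can be recognized as it arrives. Matrix Winnow then tries all values of the few numbers at once.

\medskip\noindent{\bf Related work.}
Online prediction of binary relations with few row types was studied by Goldman and Warmuth~\cite{GW95}. Matrix multiplicative updates~\cite{TRW05,W07} and log-determinant regularization give nearly optimal bounds in terms of the trace norm, the max-norm or the margin~\cite{HKS12,C14,HPP16}. With side information such as a graph, the factor $n$ can be replaced by a smaller quantity~\cite{GHP13,HPT20,LMHT20}. The margin bounds in this literature are polynomial in $1/\gamma$, whereas ours is polynomial in $\log(1/\gamma)$ for fixed $r$ and $\eps$. We use no side information.

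For real matrices, the classical guarantees of exact completion assume incoherence and uniformly random entries~\cite{CR09}. Kelner et al.~\cite{KLLST23} recover $99\%$ of the rows and columns without incoherence, still from uniformly random entries. Methods based on the max-norm allow arbitrary sampling distributions, but their sample size is polynomial in the inverse accuracy~\cite{SS05,HKKMS23}.

Our proof uses several known ideas. Creating a margin by a change of coordinates is due to Blum et al.~\cite{BFKV98} and Forster~\cite{F02}, and our potential follows the rescaled Perceptron of Dunagan and Vempala~\cite{DV08}. In those algorithms the data points are known, while here both sides of the inner product are hidden. Enumeration over a top eigenspace comes from algorithms for unique games~\cite{K11,ABS15}. So does the principle that many large eigenvalues yield a small dense set~\cite{ABS15}, of which we prove an online version. Trading degree for size in the search for a subgraph goes back to~\cite{ES70}. Lemma~\ref{l:compress} rests on the extension argument behind the theorems of Arveson~\cite{A75} and Parrott~\cite{P78}. Finally, voting over all values of some missing information is in the spirit of the reduction in~\cite{GHP13}.

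\section{Online similarity and low-rank prediction}\label{s:model}

\noindent{\bf Preliminaries.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\log$ for $\log_2$. There are $n$ row vertices and $n$ column vertices, regarded as $2n$ distinct vertices. An \emph{instance} $(i,j,Z)$ consists of a row $i$, a column $j$, and a nonzero matrix $Z\in\R^{r\times r}$ with $\|Z\|_F\le1$. In each round the learner sees an instance, predicts a label, and then sees the true label $y\in\{-1,1\}$. An instance with its label is an \emph{example}. For similarity prediction one always takes $Z=I/\sqrt r$. Other matrices $Z$ will serve for predicting real values.

An \emph{embedding} assigns vectors $u_i,v_j$ in the unit ball of $\R^r$ to the rows and columns. Given a precision parameter $L$, an example is \emph{clean} for the embedding if
\[
y\,u_i^\top Zv_j\ \ge\ 2^{-L},
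\]
and \emph{noisy} otherwise. As is usual for Matrix Winnow, we count operations on real numbers and charge polynomial time for an eigendecomposition.

\begin{theorem}\label{t:main}
Let $n,r\ge2$ and $L\ge1$ be integers, and let $0<\eps\le1$. There are a number
\[
\Lambda\ \le\ (L/\eps)^{\cO(1/\eps)}\,\bigl(\log(nrL)\bigr)^{\cO((\log r)/\eps)}
\]
and a deterministic online algorithm, taking time $2^{\cO(\Lambda)}$ per round, with the following property. For every example sequence and every embedding, the number of mistakes is at most
\[
\Lambda\,n^{1+\eps}+192\,r^2n^{\eps}\,\nu ,
\]
where $\nu$ is the number of noisy examples. The implied constants are absolute.
\end{theorem}

For fixed $r$ and $\eps$ and poly-logarithmic $L$, the number $\Lambda$ is poly-logarithmic in $n$. More generally, suppose $L=n^{o(1)}$ and $r=n^{o(1/\log\log n)}$. Letting $\eps$ tend to zero slowly then gives $n^{o(1)}(n+\nu)$ mistakes in time $2^{n^{o(1)}}$. In the other direction, $nr$ mistakes can be forced without noise when $r\le n$ and $L\ge\log r$: let $v_1,\dots,v_r$ be the standard basis, and choose the signs of $u_i\in\{\pm1/\sqrt r\}^r$ adversarially.

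\begin{corollary}\label{c:geom}
Fix $D,q\ge1$ and $\eps>0$, and let $1\le\beta\le(\log n)^{\cO(1)}$. Let $\pi_1,\dots,\pi_n\in\mathbb Z^D$ be unknown points, and let $P$ be an unknown integer polynomial of degree at most $q$ in $2D$ variables. Suppose that all coordinates and coefficients have at most $\beta$ bits. Call $(i,j)$ similar if $P(\pi_i,\pi_j)\ge0$. Then similarity can be predicted in quasi-polynomial time per round with $\cO(n^{1+\eps}+n^\eps\nu)$ mistakes, where $\nu$ is the number of corrupted labels.
\end{corollary}

Examples include unit ball graphs under an unknown Mahalanobis metric, intersection graphs of disks, and thresholded inner products. Hidden classes are the case $D=1$, $P(x,x')=-(x-x')^2$.

\begin{corollary}\label{c:real}
Let $U\in[-1,1]^{n\times n}$ have rank at most $r$, and let $\delta=2^{-\beta}$ for an integer $\beta\ge1$. In each round the learner receives $(i,j)$, outputs $\hat o$, and observes $o\in[-1,1]$. Suppose that $|o-U_{ij}|\le\delta$ in all but $\nu$ rounds. Then the learner can ensure that the number of rounds with $|\hat o-o|\ge3\delta$ obeys the bound of Theorem~\ref{t:main}, in the time stated there, with $r+1$ in place of $r$ and $L=\beta+\lceil2\log(r+1)\rceil$.
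\end{corollary}

For $\nu=0$, online-to-batch conversion~\cite{L89} turns these mistake bounds into distribution-free sample bounds. All proofs are in the appendix.

\medskip\noindent{\bf Parameters.}
The following values are fixed throughout. We have not tried to optimize them.
\begin{align*}
\alpha&=\eps/5, & \Psi&=r\ln(4^L+r), & K&=\lceil64r\Psi\rceil, & \eta&=1/(1280r^2),\\
\ell&=\lceil\log(160Kn)\rceil, & p&=\lceil\alpha^{-1}\ln\ell\rceil, & \Gamma&=2^{22}Kp^4\ell^8, & \mu&=\Gamma^{1/\alpha},\\
k&=\lceil4pr^2\mu\,\eta^{-2p}\rceil, & m_0&=\lceil k^4n^{1+\eps}\rceil, & d&=10Knr, & \Lambda&=2k^4 .
\end{align*}
Roughly, $K$ is the number of rescalings per vertex, $k$ is the number of hidden quantities to be guessed, and $m_0$ is the number of mistakes we allow before restarting. We will use $k\ge r^2\Gamma$ and $k\ge\eta^{-2}$ freely.

\section{Matrix Winnow with advice}\label{s:winnow}

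An \emph{encoder} is a deterministic procedure that reads a sequence of instances. After each one it outputs a symmetric $d\times d$ matrix of spectral norm at most $1$. It never sees a label. In Section~\ref{s:margin} we define one encoder for each string $\omega$ in a finite set $\Omega$ of \emph{advice} strings. Algorithm~1 is a form of Matrix Winnow~\cite{W07}, run on the direct sum of their outputs.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 1: Matrix Winnow with advice.}

\smallskip
{\bf Start of a phase:} empty the history, and set $\Theta^\omega=0\in\R^{d\times d}$ for all $\omega\in\Omega$.

\smallskip
{\bf In each round:}
\begin{itemize}
\item Receive an instance. For each $\omega$, run encoder $\omega$ on the history followed by this instance, and let $X^\omega$ be its last output.
\item Predict $+1$ if $\sum_{\omega}\tr\bigl(\exp(\Theta^\omega)X^\omega\bigr)\ge0$, and $-1$ otherwise.
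\item Receive $y$. After a mistake, append the instance to the history and set
\[
\Theta^\omega\leftarrow\Theta^\omega+\eta yX^\omega-\eta^2(X^\omega)^2\qquad\text{for all }\omega .
\]
\item If the history has length $m_0$, start a new phase.
\end{itemize}}}
\end{center}

\begin{proposition}\label{p:winnow}
Let $t$ range over the mistakes of one phase. Then for every $\omega\in\Omega$,
\[
\lambda_{\max}\Bigl(\sum_t\bigl(\eta y_tX_t^\omega-\eta^2(X_t^\omega)^2\bigr)\Bigr)\ \le\ \ln(d\,|\Omega|).
\]
\end{proposition}

We will show that any $m_0$ examples with little noise violate this inequality for some $\omega$. Two freedoms make this possible. The string $\omega$ may be chosen in hindsight, with knowledge of the whole phase and of the embedding. Also, an encoder may output zero on most of the sequence.

\section{The unknown graph of mistakes}\label{s:filter}

The examples of a phase form a bipartite multigraph, revealed one edge at a time. We want a subgraph with large degrees and few large eigenvalues. An encoder has to decide whether an edge belongs to this subgraph when the edge arrives, and with little advice.

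\medskip\noindent{\bf Blocks.}
Given a sequence of instances and an integer $B$, cut the occurrences of each vertex into consecutive groups of $B$, the last of which may be shorter. These groups are the \emph{blocks}, numbered in order of first appearance (row first in a tie). Each instance is an edge between a row block $x$ and a column block $x'$. The resulting multigraph has maximum degree at most $B$.

\medskip\noindent{\bf Screening.}
Given also an upper bound $N$ on the number of blocks, put
\[
\mu_a=\max\bigl\{\mu,\ N^{(1-\alpha)^a}\bigr\},\qquad a=0,\dots,p .
\]
Start with the $N\times N$ matrix $A=0$. An arriving edge $(x,x')$ is \emph{accepted} if
\begin{equation}\label{e:accept}
A^{2a-1}(x,x')\le\mu_a/N\qquad\text{for all }a=1,\dots,p .
\end{equation}
In that case $1/B$ is added to $A(x,x')$ and $A(x',x)$. Thus an edge is rejected when its ends are already joined by too many short walks. If most edges are accepted, they will form the subgraph we want. Otherwise, the walks lead to a much smaller set of vertices that still has large degrees.

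\medskip\noindent{\bf Filters.}
A \emph{stage} reads a sequence, forms its own blocks, screens the edges, and passes on some of the instances. There are two kinds.
\begin{itemize}
\item A \emph{final stage} has parameters $(B,N)$. It passes on the accepted edges.
\item A \emph{shrinking stage} has parameters $(B,N,a,\sigma,\tau,h,z)$. Call a block $z'$ a \emph{witness} for an arriving edge $(x,x')$ if, just before the edge is screened,
\[
A^{a-1}(x,z')\ge\sigma\qquad\text{and}\qquad A^{a}(x',z')\ge\tau .
\]
The stage passes on the edge, accepted or not, if it has at least $h$ witnesses and $z$ is among the $h$ lowest-numbered ones.
\end{itemize}
A \emph{filter} is a chain of fewer than $\ell$ shrinking stages followed by a final stage. In each stage, $B,N,a,1/\sigma,1/\tau,h,z$ are integers between $1$ and $m_0$. A filter decides the fate of each instance on arrival.

\begin{theorem}\label{t:filter}
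Take any sequence of $m_0$ examples, of which at most a fraction $\theta$ are noisy. There is a filter with the following properties, where $m$ is the length of its output, and $B$, $N$, $A$ belong to its final stage at the end of the sequence.
\begin{enumerate}
\item $B\ge k^3$, $N\le10Kn$ and $NB\le10m$, and the output involves at most $N/(5K)$ vertices.
\item $\tr(A^{2p})\le4p\mu$.
\item At most a fraction $2n^\eps\theta$ of the output is noisy.
\end{enumerate}
\end{theorem}

\section{Creating a margin}\label{s:margin}

From now on we consider only the output of a filter. Blocks are those of its final stage, restricted to the output, and empty blocks are ignored. Example $t$ has row block $x_t$ and column block $x'_t$, and we write $t\in x$ if it lies in block $x$.

Each block $x$ will have an invertible $r\times r$ matrix $T_x$, its \emph{frame}. Replacing $u_{i_t}$ by $T_{x_t}u_{i_t}$ and $v_{j_t}$ by $T_{x'_t}v_{j_t}$ preserves the sign of $u_{i_t}^\top Z_tv_{j_t}$, provided that $Z_t$ is replaced by
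\begin{equation}\label{e:Q}
Q_t=\frac{T_{x_t}^{-\top}Z_tT_{x'_t}^{-1}}{\bigl\|T_{x_t}^{-\top}Z_tT_{x'_t}^{-1}\bigr\|_F}.
\end{equation}
The first block of each vertex has frame $I$. If block $x^+$ follows block $x$ at the same vertex, then
\begin{equation}\label{e:T}
T_{x^+}=(I+H_x)^{1/2}\,T_x
\end{equation}
for a symmetric matrix $H_x$ with $0\preceq H_x\preceq I$, to be chosen below.

\subsection{Rescaling and compression}

Suppose that the vertex of block $x$ has hidden vector $u$. For the analysis, define
\begin{equation}\label{e:S}
\Sigma_x=uu^\top+4^{-L}I,\qquad S_x=\frac{T_x\Sigma_xT_x^\top}{\tr(T_x\Sigma_xT_x^\top)} .
\end{equation}
The matrix $S_x$ describes the hidden vector, slightly blurred, in the frame of $x$. Tracking $\ln\det S_x$ gives the following inequality.

\begin{lemma}\label{l:rescale}
Let $x$ range over the blocks of one vertex, and let $0\preceq H_x\preceq I$ for each of them, including the last. Then
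$\sum_x\bigl(\tfrac12\tr H_x-r\tr(H_xS_x)\bigr)\le\Psi$.
\end{lemma}

For a row block we take
\begin{equation}\label{e:Hrow}
H_x=\frac1B\sum_{t\in x}Q_tQ_t^\top ,
\end{equation}
which the encoder can compute. By Lemma~\ref{l:rescale}, this makes $\tr(Q_t^\top S_{x_t}Q_t)$ at least of order $1/r$ on average. For a column block we would like to take $H_{x'}=G_{x'}(S)$, where
\begin{equation}\label{e:G}
G_{x'}(S)=\frac1B\sum_{t\in x'}Q_t^\top S_{x_t}Q_t .
\end{equation}
The lemma would then make $\tr(Q_t^\top S_{x_t}Q_tS_{x'_t})$ at least of order $1/r^2$ on average. On a clean example, this quantity is at most four times the squared margin in the new frames.

The encoder cannot compute~\eqref{e:G}, because the $S_x$ are hidden. Collect the matrices $S_x$ of the row blocks in one vector $S\in\R^{Nr^2}$, with zeros in the remaining positions. Then $G_{x'}$ is a \emph{known linear map} applied to $S$. The next lemma replaces these maps, as they arrive, by maps that depend on few coordinates of $S$ in a suitable basis.

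\begin{lemma}\label{l:compress}
There is a deterministic polynomial-time procedure that reads vectors $g_1,g_2,\dots$ and maintains a growing orthonormal list $w_1,w_2,\dots$ inside the span of the vectors read so far. After reading $g_t$, it outputs a vector $\hat g_t$ in the span of the current list. At all times, if $G$ and $\hat G$ are the matrices with rows $g_t$ and $\hat g_t$, then $\|G-\hat G\|\le\eta$ and the list has length at most $\eta^{-2p}\tr\bigl((G^\top G)^p\bigr)$.
\end{lemma}

\subsection{Encoder and analysis}

An advice string $\omega\in\Omega$ consists of a filter and integers $\xi_1,\dots,\xi_k\in[-m_0,m_0]$. Its encoder is as follows.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 2: The encoder with advice $\omega$.}

\smallskip
Run the filter, and one copy of the procedure of Lemma~\ref{l:compress} in $\R^{Nr^2}$. On an instance that the filter drops, output $0$. On an instance $t$ that it passes:
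\begin{itemize}
\item If $x_t$ or $x'_t$ is new and is the first block of its vertex, give it the frame $I$.
\item If $x_t$ is new and follows a block $x$, define its frame by~\eqref{e:T} and~\eqref{e:Hrow}.
\item If $x'_t$ is new and follows a block $x'$, feed the $r^2$ rows of $G_{x'}$ to the procedure. Its outputs are the rows of a map $\hat G_{x'}$. Summing over the current list, set
\[
\hat S=\eta\sqrt{N/k}\ \sum_q\xi_qw_q .
\]
Let $H_{x'}$ be the matrix nearest to $\hat G_{x'}(\hat S)$ in Frobenius norm among the symmetric matrices $H$ with $0\preceq H\preceq I$. Define the frame of $x'_t$ by~\eqref{e:T}.
\item Compute $Q_t$ by~\eqref{e:Q}. View a $d\times d$ matrix as an array of $r\times r$ cells. Output the matrix $X_t$ with $Q_t$ in cell $(x_t,x'_t)$, $Q_t^\top$ in cell $(x'_t,x_t)$, and zeros elsewhere.
\end{itemize}
If a stage has $N>10Kn$ or more than $N$ blocks, or the list grows longer than $k$, output $0$ from then on.
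}}
\end{center}

\begin{theorem}\label{t:margin}
Take a sequence of $m_0$ examples and an embedding for which at most a fraction $1/(192r^2n^\eps)$ of them are noisy. Then some $\omega\in\Omega$ satisfies
\[
\lambda_{\max}\Bigl(\sum_t\bigl(\eta y_tX_t^\omega-\eta^2(X_t^\omega)^2\bigr)\Bigr)\ \ge\ k^2 .
\]
\end{theorem}

A count of the advice strings gives $\ln(d|\Omega|)<k^2$. By Proposition~\ref{p:winnow}, every completed phase must therefore contain many noisy examples, and Theorem~\ref{t:main} follows.

\begin{remark}
The algorithm predicts without ever producing an embedding that fits the data. Each encoder takes time polynomial in $m_0$, so the only super-polynomial cost is the enumeration of $\Omega$. The constants are far too large for practical use, and for hidden classes the algorithms of~\cite{GHP13} remain preferable. We leave two questions open. Can almost linear mistake bounds be attained in polynomial time? Can the dependence on $L$ be removed when $Z=I/\sqrt r$? The second question matters because some low-rank sign patterns have no realization with short numbers.
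\end{remark}

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{s:model}}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We use Proposition~\ref{p:winnow} and Theorem~\ref{t:margin}, which are proved below. After padding with zeros, an advice string is a list of $7\ell+k$ integers in $[-m_0,m_0]$. We have $d\le m_0\le2k^4n^2$ and $k\ge2^{22}\ell^8$. Hence
\[
\ln(d|\Omega|)\le(7\ell+k+1)\ln(3m_0)\le2k\,(4\ln k+2\ell)<k^2 .
\]
Fix an embedding. By Proposition~\ref{p:winnow} and Theorem~\ref{t:margin}, more than $m_0/(192r^2n^\eps)$ of the $m_0$ mistakes of each completed phase are on noisy examples. So the completed phases contain at most $192r^2n^\eps\nu$ mistakes in all. The unfinished phase contains fewer than $m_0\le\Lambda n^{1+\eps}$.

A round takes time $|\Omega|\,m_0^{\cO(1)}=2^{\cO(k^2)}$. Finally, $K=\cO(r^3L)$, $\ell=\cO(\log(nrL))$ and $p=\cO(\eps^{-1}\log\ell)$. Therefore
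\[
\log k=\cO\Bigl(\eps^{-1}\bigl(\log(L/\eps)+\log r\cdot\log\log(nrL)\bigr)\Bigr),
\]
which gives the bound on $\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:geom}]
Group the terms of $P+\frac12$ by their monomials in the second argument. This gives $P(\pi_i,\pi_j)+\frac12=a_i^\top c_j$, where the vectors have dimension $r=\binom{D+q}{q}$ and norm $2^{\cO(\beta)}$. This number has absolute value at least $\frac12$, and is positive exactly on similar pairs. Scale the vectors into the unit ball and take $Z=I/\sqrt r$. Every uncorrupted example is then clean for some $L=\cO(\beta)$. Apply Theorem~\ref{t:main} with $\min\{\eps/2,1\}$ in place of $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:real}]
Among the rows of $U$, choose a basis of the row space that spans the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $U_{ij}=a_i^\top c_j$ with $a_i,c_j\in[-1,1]^r$. For $\rho\in[-1,1]$ put
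\[
u_i=\frac{(a_i,1)}{\sqrt{r+1}},\qquad v_j=\frac{(c_j,1)}{\sqrt{r+1}},\qquad Z_\rho=\frac{\diag(1,\dots,1,-\rho)}{\sqrt{r+1}} .
\]
Then $u_i^\top Z_\rho v_j=(U_{ij}-\rho)/(r+1)^{3/2}$, and $\delta/(r+1)^{3/2}\ge2^{-L}$.

Given $(i,j)$, consider the predictions that Algorithm~1 would make in its current state on $(i,j,Z_\rho)$, for $\rho\in\delta\mathbb Z\cap(-1,1)$. Assign the prediction $+1$ to $\rho=-1$ and the prediction $-1$ to $\rho=1$. Bisection finds grid points $\rho$ and $\rho+\delta$ with predictions $+1$ and $-1$, respectively. Output $\hat o=\rho$.

If $o\ge\rho+3\delta$, then $\rho+\delta<1$, and we give Algorithm~1 the instance $(i,j,Z_{\rho+\delta})$ with label $+1$. If $o\le\rho-3\delta$, then $\rho>-1$, and we give it $(i,j,Z_\rho)$ with label $-1$. Otherwise we give it nothing. Each example we give is a mistake of Algorithm~1, and it is clean whenever $|o-U_{ij}|\le\delta$. Theorem~\ref{t:main} bounds the number of these examples.
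\end{proof}

\subsection{Proofs for Section~\ref{s:winnow}}

\begin{proof}[Proof of Proposition~\ref{p:winnow}]
Let $\Phi=\sum_\omega\tr\exp(\Theta^\omega)$, which equals $d|\Omega|$ at the start of a phase. Recall that $e^{s-s^2}\le1+s$ for $|s|\le\frac12$. Together with the Golden--Thompson inequality $\tr e^{M+M'}\le\tr(e^Me^{M'})$ for symmetric $M,M'$, this gives, for $Y=\eta yX^\omega$,
\[
\tr\exp(\Theta^\omega+Y-Y^2)\le\tr\bigl(\exp(\Theta^\omega)(I+Y)\bigr).
\]
So an update increases $\Phi$ by at most $\eta y\sum_\omega\tr(\exp(\Theta^\omega)X^\omega)$. This is nonpositive on a mistake. Hence $\exp(\lambda_{\max}(\Theta^\omega))\le\Phi\le d|\Omega|$ throughout the phase.
\end{proof}

\subsection{Proofs for Section~\ref{s:filter}}

\begin{proof}[Proof of Theorem~\ref{t:filter}]
We choose the stages one at a time. In this proof, $m$ is the length of the input to the current stage, $s\in[2,2n]$ is its number of vertices, and $\theta'$ is its fraction of noisy examples. We maintain the invariant
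\begin{equation}\label{e:inv}
\frac ms\ge\frac{m_0}{2n}\Bigl(\frac s{2n}\Bigr)^{4\alpha},\qquad
\theta'\le\theta\Bigl(\frac{2n}s\Bigr)^{4\alpha},
\end{equation}
which holds for the original sequence. It implies $m/s\ge k^4n^\alpha/2$ and $\theta'\le n^\eps\theta$.

Set $B=\lfloor m/(Ks)\rfloor$ and $N=5Ks\le10Kn$. Then
\begin{equation}\label{e:BN}
B\ge\frac m{2Ks}\ge k^3n^\alpha,\qquad 2m\le NB\le5m ,
\end{equation}
and the number of blocks is at most $s+2m/B\le N$. The definition of $\mu_a$ gives
\begin{equation}\label{e:mu}
\mu_{a-1}\le N^\alpha\mu_a,\qquad \mu_{a-1}\le\mu_a^{1/(1-\alpha)}\le\mu_a^{1+2\alpha},\qquad \mu_p=\mu ,
\end{equation}
the last because $N^{(1-\alpha)^p}\le N^{1/\ell}\le2$. Let $A$ be the screening matrix at the end, and $A_t$ the matrix just before edge $t$. All their powers are symmetric and entrywise nonnegative, with row sums at most $1$. Also $A_t^a\le A^a$ entrywise.

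\medskip\noindent\emph{Step 1: $\tr(A^{2a})\le4p\mu_a$ for $0\le a\le p$.}
For $a=0$ this follows from $N\le\mu_0$. For $a\ge1$, the trace counts the closed walks of length $2a$ along accepted edges, each with weight $B^{-2a}$. Parallel edges count as different edges.

Consider first the walks that repeat no edge. The latest edge $t$ of such a walk has $2a$ possible positions and two directions. The rest is a walk of length $2a-1$ between the ends of $t$, along earlier edges. By~\eqref{e:accept} and~\eqref{e:BN}, these walks have total weight at most
\[
m\cdot\frac{4a}B\cdot\frac{\mu_a}N\le2p\mu_a .
\]

Now consider the walks that repeat an edge. Write $A=\sum_eE_e$, where $E_e$ has the entry $1/B$ in the two positions of the accepted edge $e$. Then $\sum_eE_e^2\preceq I/B$. The walks that use the same edge at two given positions have total weight $\sum_e\tr(E_eA^bE_eA^c)$, for some $b,c\ge0$ with $b+c=2a-2$. We use the standard inequality
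\[
\tr(EA^bEA^c)\le\tr(E^2A^{b+c})\qquad(E\text{ symmetric},\ b+c\text{ even}).
\]
It is trivial for $b=c=0$. Otherwise, in an eigenbasis of $A$ the left side is $\sum_{i,j}E_{ij}^2\lambda_i^c\lambda_j^b$, and $\lambda_i^c\lambda_j^b\le(c\lambda_i^{b+c}+b\lambda_j^{b+c})/(b+c)$. There are at most $2p^2$ pairs of positions. By induction and~\eqref{e:mu}, these walks have total weight at most
\[
\frac{2p^2}B\tr(A^{2a-2})\le\frac{8p^3N^\alpha}B\,\mu_a\le2p\mu_a ,
\]
since $4p^2N^\alpha\le40p^2Kn^\alpha\le B$. Adding the two bounds completes Step 1.

If at least $m/2$ edges are accepted, we make this stage final. Its output has length at least $m/2$, so the three claims follow from~\eqref{e:BN}, Step 1 with $a=p$, and $\theta'\le n^\eps\theta$. Assume from now on that more than $m/2$ edges are rejected.

\medskip\noindent\emph{Step 2: choosing $a,\sigma,\tau,h$.}
For each rejected edge $t=(x,x')$ there is an $a$ with
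\[
\sum_zA_t^{a-1}(x,z)\,A_t^a(x',z)>\mu_a/N .
\]
The terms with a factor below $\mu_a/(4N)$ sum to at most $\mu_a/(2N)$. In each remaining term, round the two factors down to powers of two, $\sigma$ and $\tau$. These lie in $(\mu_a/(8N),1]$, so each takes at most $\ell$ values, and the term is less than $4\sigma\tau$. Thus for some such $\sigma,\tau$ the edge has at least
\[
h=\Bigl\lceil\frac{\mu_a}{8\ell^2N\sigma\tau}\Bigr\rceil
\]
witnesses. Fix a triple $(a,\sigma,\tau)$ that works in this way for at least $m/(2p\ell^2)$ edges. Note that $h\le N$.

\medskip\noindent\emph{Step 3: choosing $z$.}
Let $m_z$ be the number of edges passed by the shrinking stage with last parameter $z$, and let $\nu_z$ of them be noisy. An edge with at least $h$ witnesses is passed for exactly $h$ values of $z$, and any other edge for none. So
\begin{equation}\label{e:mz}
\sum_zm_z\ge\frac{hm}{2p\ell^2}\ge\frac{\mu_aB}{80p\ell^4\sigma\tau},\qquad
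\sum_z\nu_z\le h\theta'm\le2p\ell^2\theta'\sum_zm_z .
\end{equation}
Every edge passed for $z$ has its row block in $R_z=\{x:A^{a-1}(x,z)\ge\sigma\}$ and its column block in $R'_z=\{x':A^a(x',z)\ge\tau\}$. We have $\sum_z|R_z|\le\tr(A^{2a-2})/\sigma^2$ and $\sum_z|R'_z|\le\tr(A^{2a})/\tau^2$. By Cauchy--Schwarz, Step 1, \eqref{e:mu} and~\eqref{e:mz},
\[
\sum_z\sqrt{|R_z||R'_z|}\le\frac{4p\mu_a^{1+\alpha}}{\sigma\tau}\le\frac{320p^2\ell^4\mu_a^\alpha}B\sum_zm_z .
\]
Draw $z$ with probability proportional to $m_z$, and apply Markov's inequality twice. We obtain a $z$ with $m_z>0$ and
\begin{equation}\label{e:z}
\nu_z\le6p\ell^2\theta'm_z,\qquad
\sqrt{|R_z||R'_z|}\le\kappa\,\frac{m_z}B,\qquad\text{where }\kappa=960p^2\ell^4\mu_a^\alpha .
\end{equation}
We use the shrinking stage with this $z$.

\medskip\noindent\emph{Step 4: the invariant is preserved.}
The output involves $s'\le|R_z|+|R'_z|$ vertices. Each block has at most $B$ edges, so $|R_z|$ and $|R'_z|$ are both at least $m_z/B$. By~\eqref{e:z}, both are then at most $\kappa^2m_z/B$. Using $4\cdot960^2\le2^{22}$ and $\Gamma=\mu^\alpha\le\mu_a^\alpha$, we get
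\[
\frac{m_z}{s'}\ge\frac B{2\kappa^2}\ge\frac1{4K\kappa^2}\cdot\frac ms\ge\mu_a^{-3\alpha}\,\frac ms,
\qquad
\frac{\nu_z}{m_z}\le\Gamma\theta'\le\mu_a^{3\alpha}\theta' .
\]
On the other hand, $|R_z|\le1/\sigma$ and $|R'_z|\le1/\tau$. Hence
\[
s'\le16N/\mu_a=80Ks/\mu_a\le s\,\mu_a^{\alpha-1}\le s\,\mu_a^{-3/4} .
\]
It follows that $\mu_a^{3\alpha}\le(s/s')^{4\alpha}$, so the output satisfies~\eqref{e:inv}.

Since $2\le s'\le s/2$, there are at most $\log n<\ell$ shrinking stages. In every stage $B\le m_0$, and the other integer parameters are at most $\max\{p,8N\}\le m_0$. So the chain is a filter.
\end{proof}

\subsection{Proofs for Section~\ref{s:margin}}

\begin{proof}[Proof of Lemma~\ref{l:rescale}]
Apply~\eqref{e:T} after the last block as well. By~\eqref{e:T} and~\eqref{e:S},
\[
S_{x^+}=\frac{(I+H_x)^{1/2}S_x(I+H_x)^{1/2}}{1+\tr(H_xS_x)} .
\]
Since $s/2\le\ln(1+s)\le s$ on $[0,1]$,
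\[
\ln\det S_{x^+}-\ln\det S_x=\ln\det(I+H_x)-r\ln\bigl(1+\tr(H_xS_x)\bigr)\ge\tfrac12\tr H_x-r\tr(H_xS_x).
\]
Every $S_x$ is positive definite with trace $1$, so $\ln\det S_x\le0$. For the first block, $S_x\succeq I/(4^L+r)$, so $\ln\det S_x\ge-\Psi$. Summing over the blocks proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:compress}]
Let $G_t$ and $\hat G_t$ consist of the first $t$ rows, and let $V$ be the span of the list. On reading $g_t$, repeat the following as long as possible: append to the list a unit vector $w\perp V$ in the row space of $G_t$ with $\|G_tw\|>\eta$. Such a vector is found by an eigendecomposition. Since $V$ lies in the row space, at the end we have
\begin{equation}\label{e:small}
\|G_tw\|\le\eta\|w\|\qquad\text{for all }w\perp V .
\end{equation}
Each listed vector satisfies $w^\top G^\top Gw>\eta^2$ at all later times. By Jensen's inequality, $w^\top(G^\top G)^pw>\eta^{2p}$. Summing over the orthonormal list bounds its length.

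It remains to choose $\hat g_t$. Let $E=G_{t-1}-\hat G_{t-1}$, and assume inductively that $F=\eta^2I-E^\top E\succeq0$. For $w\perp V$ we have $Ew=G_{t-1}w$. So~\eqref{e:small} gives
\[
(g_t^\top w)^2\le\eta^2\|w\|^2-\|G_{t-1}w\|^2=\|F^{1/2}w\|^2 .
\]
Thus $F^{1/2}w\mapsto g_t^\top w$ is a well-defined linear functional of norm at most $1$ on $F^{1/2}V^\perp$. Solve a linear system to find the vector $f$ in that space which represents it, so that $\|f\|\le1$. Put $e=F^{1/2}f$ and $\hat g_t=g_t-e$. Then $\hat g_t^\top w=0$ for all $w\perp V$, so $\hat g_t\in V$. Moreover $ee^\top\preceq F$, which says that $\|G_t-\hat G_t\|\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:margin}]
Use the filter of Theorem~\ref{t:filter}. Its output has $m$ examples, of which at most $m/(96r^2)$ are noisy. It involves $s\le N/(5K)$ vertices, so
\begin{equation}\label{e:budget}
Bs\Psi\le\frac{2m\Psi}K\le\frac m{32r}.
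\end{equation}
All sums over $t$ below run over this output.

\medskip\noindent\emph{Step 1: the list is short.}
Let $G$ be the matrix formed by stacking the maps $G_{x'}$ fed to the procedure up to some moment. Divide it into cells of size $r^2\times r^2$, indexed by pairs of blocks. The map $M\mapsto Q_t^\top MQ_t$ does not increase the Frobenius norm, so cell $(x',x)$ has spectral norm at most $A(x',x)$. It follows that $\|G\|\le\|A\|\le1$. Expanding the trace over closed walks also gives
\[
\tr\bigl((G^\top G)^p\bigr)\le r^2\tr(A^{2p})\le4pr^2\mu .
\]
By Lemma~\ref{l:compress}, the list never has more than $k$ vectors, whatever the integers $\xi_q$ are.

\medskip\noindent\emph{Step 2: choosing the advice.}
We define the $\xi_q$ by following the run of the encoder. When $w_q$ joins the list, it is supported on the coordinates of row blocks that contain earlier examples. The frames of those blocks are already fixed, and so are their matrices $S_x$. Hence $w_q^\top S$ is determined by the advice used before $w_q$ appeared. Let $\xi_q$ be an integer nearest to $w_q^\top S/(\eta\sqrt{N/k})$, and set unused integers to zero. Since $\|S_x\|_F\le1$, we have $\|S\|\le\sqrt N$. So $|\xi_q|\le\sqrt k/\eta+1\le m_0$, and this defines a string $\omega\in\Omega$.

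Now let $G$, $\hat G$ and $\hat S$ take their final values, and let $\Pi$ be the orthogonal projection on the span of the final list. Then $\hat G=\hat G\Pi$ and $\|\Pi S-\hat S\|\le\eta\sqrt N/2$. The rows of $\hat G_{x'}$ are orthogonal to all vectors listed later, so the value $\hat G_{x'}(\hat S)$ used by the encoder is unchanged when we use the final $\hat S$. As $\|\hat G\|\le1+\eta\le2$,
\[
\|GS-\hat G\hat S\|\le\|(G-\hat G)S\|+\|\hat G(\Pi S-\hat S)\|\le2\eta\sqrt N .
\]
Put $C_{x'}=G_{x'}(S)$. This matrix is positive semidefinite with trace at most $1$, so it lies in the convex set on which the encoder projects. Therefore $\|H_{x'}-C_{x'}\|_F\le\|\hat G_{x'}(\hat S)-C_{x'}\|_F$. For the last block of each column, define $H_{x'}=C_{x'}$. By Cauchy--Schwarz,
\begin{equation}\label{e:err}
\sum_{x'}\|H_{x'}-C_{x'}\|_F\le2\eta N .
\end{equation}

\medskip\noindent\emph{Step 3: rescaling.}
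Define
\[
b_t=\tr(Q_t^\top S_{x_t}Q_t),\qquad c_t=\tr(Q_t^\top S_{x_t}Q_tS_{x'_t}),
\]
so that $0\le c_t\le b_t\le1$. Define $H_x$ by~\eqref{e:Hrow} for all row blocks, including the last ones. These matrices are positive semidefinite with trace at most $1$. Sum Lemma~\ref{l:rescale} over the row vertices and multiply by $B$. Since $\|Q_t\|_F=1$, the result is $m/2-r\sum_tb_t\le Bs\Psi$. By~\eqref{e:budget},
\[
\sum_tb_t\ge\frac m{4r}.
\]
Next sum Lemma~\ref{l:rescale} over the column vertices. Replacing $H_{x'}$ by $C_{x'}$ changes the term of $x'$ by at most $(\sqrt r/2+r)\|H_{x'}-C_{x'}\|_F\le2r\|H_{x'}-C_{x'}\|_F$. Multiply by $B$, and use~\eqref{e:budget}, \eqref{e:err} and $NB\le10m$. This gives
\[
\frac12\sum_tb_t-r\sum_tc_t\le Bs\Psi+4r\eta NB\le\frac m{32r}+\frac m{32r}.
\]
Together, the last two displays yield
\begin{equation}\label{e:c}
\sum_tc_t\ge\frac m{16r^2}.
\end{equation}

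\medskip\noindent\emph{Step 4: the average margin is large.}
For a block $x$ whose vertex has hidden vector $u$, let $\zeta_x=T_xu/\sqrt{\tr(T_x\Sigma_xT_x^\top)}$. Then $\|\zeta_x\|\le1$. The margin of example $t$ in the new frames is $\gamma_t=y_t\,\zeta_{x_t}^\top Q_t\zeta_{x'_t}\in[-1,1]$.

Fix $t$, and write $x,x',Z,u,v$ for its blocks, matrix and hidden vectors. Let
\[
\Delta=\bigl\|T_x^{-\top}ZT_{x'}^{-1}\bigr\|_F\,\sqrt{\tr(T_x\Sigma_xT_x^\top)\,\tr(T_{x'}\Sigma_{x'}T_{x'}^\top)} .
\]
The frames cancel in the numerators, leaving
\[
\gamma_t=\frac{y_t\,u^\top Zv}\Delta,\qquad c_t=\frac{\tr(Z^\top\Sigma_xZ\Sigma_{x'})}{\Delta^2}.
\]
If the example is clean, then $\gamma_t>0$ and $(u^\top Zv)^2\ge4^{-L}$. In that case
\[
\tr(Z^\top\Sigma_xZ\Sigma_{x'})=(u^\top Zv)^2+4^{-L}\bigl(\|Zv\|^2+\|Z^\top u\|^2\bigr)+16^{-L}\|Z\|_F^2\le4\,(u^\top Zv)^2 ,
\]
so $\gamma_t\ge\sqrt{c_t}/2\ge c_t/2$. If the example is noisy, we still have $\gamma_t\ge-1\ge c_t/2-3/2$. By~\eqref{e:c},
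\[
\sum_t\gamma_t\ge\frac m{32r^2}-\frac32\cdot\frac m{96r^2}=\frac m{64r^2}.
\]

\medskip\noindent\emph{Step 5: the eigenvalue.}
Stack the vectors $\zeta_x$ into $\zeta\in\R^d$, padded with zeros. Then $\|\zeta\|^2\le N$ and
\[
\zeta^\top\Bigl(\sum_ty_tX_t\Bigr)\zeta=2\sum_t\gamma_t\ge\frac{NB}{320r^2}=4\eta NB .
\]
Hence $\lambda_{\max}(\sum_ty_tX_t)\ge4\eta B$. The matrix $X_t^2$ has only two nonzero cells, namely $Q_tQ_t^\top$ at $(x_t,x_t)$ and $Q_t^\top Q_t$ at $(x'_t,x'_t)$. Each block has at most $B$ examples, so $\sum_tX_t^2\preceq BI$. Since $B\ge k^3$ and $k\ge\eta^{-2}$, we conclude that
\[
\lambda_{\max}\Bigl(\sum_t\bigl(\eta y_tX_t-\eta^2X_t^2\bigr)\Bigr)\ge3\eta^2B\ge k^2 .\qedhere
\]
\end{proof}

\end{document}
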